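# Minimax density estimation for positive random variables when the highest sample moments are missing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first $n$ empirical moments of $n$ observations determine the sample. We determine what is lost in density estimation when only the first $n-k$ are available. We use the smoothness conditions of Mnatsakanov and Ruymgaart, which place no uniform restriction on the right tail. Under bounds on $\int f(x)x^{-1}dx$ and $\int\{x^rf^{(r)}(x)\}^2dx$, with $r=1$ or $2$, the minimax mean integrated squared error has order $\{(k+1)/n\}^{2r/(2r+1)}$ for all $0\le k<n$. When $1\ll k\ll n$, we find the exact constant, which comes from a sharp Nash inequality. Under a bound on $|f''|$, the minimax mean squared error at a fixed point has order $n^{-4/5}+(k/n)^{4/3}$, and we find the exact constant when $n^{2/5}\ll k\ll n$. An estimator that is $L_1$-consistent at every density exists if and only if $\liminf(n-k)/n>0$.

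**Keywords:** moment density estimator; minimax lower bound; real-rooted polynomial; Nash inequality; $L_1$-consistency

**AMS Subject Classifications:** Primary: 62G07; Secondary: 62C20, 44A60

## 1. Introduction

Mnatsakanov and Ruymgaart [1] derive a density estimator on $\mathbb R_+=(0,\infty)$ from a moment inversion formula. For this moment density estimator (MDE) they prove the rate $n^{-4/5}$ for the mean squared error (MSE), the rates $n^{-4/5}$ and $n^{-2/3}$ for the mean integrated squared error (MISE), and $L_1$-consistency. The MDE is computed from the whole sample. Its authors name as their eventual goal the study of estimators that use estimated moments alone.

The full-sample problem has been studied further. See [2] for a related varying kernel, [3,4] for minimax rates obtained by Mellin transform methods, and [5] for minimax properties of gamma kernels.

Work on recovery from moments typically confines the distribution. Pham Ngoc [6] obtains minimax rates on a bounded interval when the moments carry independent Gaussian errors. Kong and Valiant [7] bound the distance between distributions on a bounded interval with common moments. Do and Dao [8] treat Gaussian mixtures. Wu and Lindquist [9] construct densities that match given sample moments.

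An algebraic form of the question asks what the leading coefficients of a real-rooted polynomial reveal. Anari et al. [10] answer it for the largest root. Barvinok [11] treats the value of the polynomial at a point away from the roots.

In this paper we determine how far the MSE, MISE and consistency results of [1] extend when only the first $n-k$ empirical moments are observed. The lower bounds cover all measurable functions of these moments, known to infinite precision. Over the MISE classes of [1], the effective sample size falls from $n$ to order $n/(k+1)$, so the full-sample rates survive only if $k$ is bounded. Over the MSE class, the rate survives if and only if $k=O(n^{2/5})$. When $k$ is beyond these thresholds and $k=o(n)$, we obtain the exact asymptotic minimax risks. To our knowledge, neither these rates for $k\to\infty$ nor the constants were known.

The constants come from a dichotomy. A cluster of at most $k$ observations can be concealed by the remaining ones. A cluster of at least $(1+\gamma)k$ observations, with $\gamma>0$ fixed, cannot be concealed: its smoothed counting function is determined up to an error exponentially small in $k$, wherever the other observations lie.

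Section 2 defines the estimators, and Section 3 proves the dichotomy. Section 4 treats the MSE. Section 5 treats the MISE and $L_1$-consistency. Section 6 compares the results with those for the full sample and states their limits.

## 2. Construction of the envelope estimators and assumptions

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R_+$, and write $F(I)=\int_If$. Let $0\le k\le n-1$ and $m=n-k$. We observe
$$\hat\mu=(\hat\mu(1),\dots,\hat\mu(m)),\qquad \hat\mu(j)=\frac1n\sum_{i=1}^nX_i^j .$$
A *moment estimator* is a Borel function of $\hat\mu$ and the argument $x$.

Fix $M,A,B>0$. Let $\mathcal H(M)$ be the class of densities $f\in C^2(\mathbb R_+)$ with $|f''|\le M$. For $r\in\{1,2\}$, let $\mathcal S_r(A,B)$ be the class of densities with $f^{(r-1)}$ locally absolutely continuous and
$$\int_0^\infty\frac{f(x)}x\,dx\le A,\qquad \int_0^\infty\{x^rf^{(r)}(x)\}^2dx\le B .$$
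These classes correspond to conditions (4) and (16)–(18) of [1]. With infima over moment estimators, put
$$\mathcal R_{n,k}(x)=\inf_{\hat f}\sup_{f\in\mathcal H(M)}\mathbf E\{\hat f(x)-f(x)\}^2,\qquad 
\mathcal R^{(r)}_{n,k}=\inf_{\hat f}\sup_{f\in\mathcal S_r(A,B)}\mathbf E\|\hat f-f\|_2^2 .$$

For an integer $\alpha\ge6$, let $\xi$ have the gamma density $\phi_\alpha(t)=\alpha^\alpha t^{\alpha-1}e^{-\alpha t}/\Gamma(\alpha)$, extended by zero to $t\le0$. For $y\in[0,\infty)^n$ and $x>0$, set
$$\hat f_\alpha(x;y)=\frac1{nx}\sum_{i=1}^n\phi_\alpha(y_i/x).$$
The MDE of [1] is $\hat f_\alpha(x)=\hat f_\alpha(x;X_1,\dots,X_n)$.

Let $\mathcal Y$ be the compact set of all $y\in[0,\infty)^n$ whose first $m$ empirical moments equal $\hat\mu$. Define
$$\hat f^-_\alpha(x)=\min_{y\in\mathcal Y}\hat f_\alpha(x;y),\qquad 
\hat f^+_\alpha(x)=\max_{y\in\mathcal Y}\hat f_\alpha(x;y),\qquad \Delta=\hat f_\alpha^+-\hat f_\alpha^- .$$
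Both envelopes are semicontinuous in $(\hat\mu,x)$, so they are moment estimators. Clearly $0\le\hat f^-_\alpha\le\hat f_\alpha\le\hat f^+_\alpha$.

Generic constants $c,C$ never depend on $n,k,\alpha$ or $f$. In Sections 2 and 3 they are absolute unless subscripted. Later they may depend on $(M,x)$ or on $(r,A,B)$.

We have $\mathbf E\xi=1$, $\mathbf E(\xi-1)^4\le C\alpha^{-2}$ and $\mathbf E\xi^{-5}\le C$. Moreover,
$$\max\phi_\alpha+\|\phi_\alpha'\|_1\le C\sqrt\alpha,\qquad \|\phi_\alpha''\|_1\le C\alpha,\qquad \int(t-1)^2|\phi_\alpha'(t)|\,dt\le \frac C{\sqrt\alpha}. \tag{1}$$
The first bound follows from unimodality and Stirling's formula. For the others, put $\psi=(\log\phi_\alpha)'$. Then $\phi_\alpha''=(\psi^2+\psi')\phi_\alpha$ and $\mathbf E\psi(\xi)^2=\mathbf E|\psi'(\xi)|=\alpha^2/(\alpha-2)$. This gives the second bound, and the Cauchy–Schwarz inequality gives the third.

The mean of the MDE is $f_\alpha(x)=\mathbf Ef(x\xi)$. By (1) and Fubini's theorem,
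$$\operatorname{Var}\hat f_\alpha(x)\le\frac{C\sqrt\alpha}{nx}f_\alpha(x),\qquad \int_0^\infty\frac{f_\alpha(x)}x\,dx=\int_0^\infty\frac{f(x)}x\,dx. \tag{2}$$
If $f^{(r-1)}$ is locally absolutely continuous, $r\in\{1,2\}$, Taylor's formula gives
$$f_\alpha(x)-f(x)=\mathbf E\int_1^\xi(\xi-s)^{r-1}x^rf^{(r)}(xs)\,ds. \tag{3}$$

*Remark 2.1.* In [1] it is also assumed that $F$ is moment-determinate and, for the MISE rate $n^{-4/5}$, that $f''$ is bounded. Our lower bounds for the MSE and MISE use only densities in $C_c^\infty(\mathbb R_+)$. They therefore remain valid if these qualitative assumptions are added. No common bound on $|f''|$ is imposed in $\mathcal S_r(A,B)$, and none enters the MISE formulas of [1].

## 3. Samples with common moments

### 3.1. Small clusters can be concealed

Fix a density $v\in C_c^\infty(1,2)$, and let $v_\lambda(t)=\lambda^{-1}v(t/\lambda)$.

**Lemma 3.1.** *Fix $n\ge m\ge1$ and $R,\eta>0$. For all sufficiently large $\lambda$ the following holds. Let $Z_1,\dots,Z_N$ be independent with density $v_\lambda$, where $m\le N\le n$. Let $(y_i)$ be any collection of at most $n$ points of $[0,R]$. Then the laws of*
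$$\Big(\sum_iZ_i^j\Big)_{j\le m}\qquad\text{and}\qquad\Big(\sum_iZ_i^j+\sum_iy_i^j\Big)_{j\le m}$$
*are within $\eta$ in total variation.*

*Proof of Lemma 3.1.* Divide the $j$th coordinates by $\lambda^j$. The law of the first vector no longer depends on $\lambda$. It is absolutely continuous, because the Jacobian with respect to the first $m$ variables is $m!$ times a Vandermonde determinant. The second vector is a translate of the first, by at most $n(R/\lambda)^j$ in coordinate $j$. Translation is continuous in $L_1(\mathbb R^m)$, and there are finitely many values of $N$. ∎

Write $\pi_{n,k}(\theta)=\mathbf P\{\mathrm{Bin}(n,\theta)\le k\}$. Markov's and Chebyshev's inequalities give
$$\pi_{n,k}(\theta)\ge\tfrac12\ \text{ if }\theta\le\frac{k+1}{2n},\qquad \pi_{n,k}(\kappa k/n)\to1\ \text{ as }k\to\infty,\text{ for fixed }\kappa\in(0,1). \tag{4}$$

**Lemma 3.2.** *Let $u_1,\dots,u_J\in C_c^\infty(\mathbb R_+)$ be nonnegative with common integral $\theta\in(0,1)$. Put $f_{j,\lambda}=u_j+(1-\theta)v_\lambda$. There are measures $\nu_\lambda$, each dominated by the law of $\hat\mu$ under every one of $f_{1,\lambda},\dots,f_{J,\lambda}$, such that*
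$$\liminf_{\lambda\to\infty}\nu_\lambda(\mathbb R^m)\ge\pi_{n,k}(\theta).$$

*Proof of Lemma 3.2.* Condition on the number $i$ of observations drawn from $u_j/\theta$. Its law does not depend on $j$. If $i\le k$, at least $m$ observations come from $v_\lambda$. By Lemma 3.1, the $J$ conditional laws of $\hat\mu$ then merge in total variation as $\lambda\to\infty$. Mix these laws over $i\le k$ with the binomial weights, and let $\nu_\lambda$ be the minimum of the $J$ resulting measures. ∎

### 3.2. Large clusters cannot be concealed

Let $y,y'\in\mathbb R^n$ have the same first $m=n-k$ power sums. This relation is preserved by affine changes of variable. Put
$$D(t)=\#\{i:y_i\le t\}-\#\{i:y_i'\le t\}.$$
For continuously differentiable $h$,
$$\sum_ih(y_i)-\sum_ih(y_i')=-\int Dh'. \tag{5}$$
The next lemma uses the classical sign-change argument of moment theory [12].

**Lemma 3.3.** *We have $|D|\le k$.*

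*Proof of Lemma 3.3.* Suppose $D\not\equiv0$. By (5), $D$ is orthogonal to all polynomials of degree less than $m$, so it changes sign at least $m$ times. Hence there are $m+1$ points at which $D$ is nonzero with alternating signs, and one of them can be taken to maximize $|D|$. Since $D$ is integer-valued with compact support, its total variation is at least $2m+2\max|D|$. Its total variation is also at most $2n$. ∎

This bound suffices for the rates. The constants require the following rigidity statement. Let $\Pi_\delta(t)=\delta/\{\pi(t^2+\delta^2)\}$ be the Poisson kernel.

**Lemma 3.4.** *Let $\gamma>0$ and $k\ge1$. Suppose that at least $(1+\gamma)k$ coordinates of $y$ lie in $[-1,1]$. Then*
$$|(D*\Pi_\delta)(t)|\le C_\gamma k\,e^{-c_\gamma k\delta},\qquad |t|\le1,\quad0<\delta\le1 .$$
*The constants do not depend on $n$ or on the positions of the points.*

*Proof of Lemma 3.4.* By Lemma 3.3 we may assume that $k$ exceeds a constant depending on $\gamma$. Put $P(z)=\prod(z-y_i)$, $Q(z)=\prod(z-y_i')$ and $S=Q-P$. Newton's identities give $\deg S<k$. On the upper half-plane define
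$$G(z)=\int\frac{D(t)}{t-z}\,dt,\qquad W(z)=\tanh\frac{G(z)}{4k}.$$
Then $e^G=Q/P=1+S/P$, $G(\infty)=0$, and $\operatorname{Im}G(t+i\delta)=\pi(D*\Pi_\delta)(t)$. By Lemma 3.3, $|\operatorname{Im}G|\le\pi k$, so $W$ is analytic and $|W|\le1$. Where $|W|\le1/2$ we have $|G|\le8k|W|$. Consequently
$$|\operatorname{Im}G|\le8k|W|\quad\text{everywhere}. \tag{6}$$

Call $b>0$ *good* if $|S(is)|\le|P(is)|$ for all $s\ge b$. Every sufficiently large $b$ is good. We show that if $b\ge1$ is good, then so is $b/2$.

*Step 1: decay on the imaginary axis.* Since $P$ has real roots, $|P(is)|$ increases with $s>0$. Thus $|S(is)|\le|P(2ib)|$ for $b\le s\le2b$. A polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2t)^k$ at $t\ge1$, by Chebyshev's extremal property. Hence
$$|S(is)|\le(4s/b)^k|P(2ib)|,\qquad s\ge2b .$$
For $s\ge3b$, each ratio $|is-y_j|/|2ib-y_j|$ is at least $1$, and it is at least $s/(3b)$ when $|y_j|\le1$. Therefore
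$$\left|\frac{S(is)}{P(is)}\right|\le\Big(\frac{4s}b\Big)^k\Big(\frac{3b}s\Big)^{(1+\gamma)k}=\Big\{12\Big(\frac{3b}s\Big)^\gamma\Big\}^k\le e^{-k}$$
for $s\ge\Lambda b$, where $\Lambda=3(12e)^{1/\gamma}$. By continuity from infinity, $G$ is the principal logarithm of $1+S/P$ on this ray. So $|G(is)|\le2e^{-k}$ and $|W(is)|\le e^{-k}$ for $s\ge\Lambda b$.

*Step 2: propagation of smallness.* We use the two-constants argument of potential theory [13]. With $d=\Lambda b$, let
$$V(z)=\frac1d\int_d^{2d}\log\left|\frac{z+is}{z-is}\right|ds .$$
This function is continuous on the closed upper half-plane and harmonic off the segment $[id,2id]$. It vanishes on $\mathbb R$ and at infinity. By scaling, it is bounded by an absolute constant $K$. The maximum principle on the slit half-plane gives $\log|W|\le-kV/K$, and this also holds on the slit.

For $|z|\le d$ and $d\le s\le2d$,
$$\log\left|\frac{z+is}{z-is}\right|=-\frac12\log\Big(1-\frac{4s\operatorname{Im}z}{|z+is|^2}\Big)\ge\frac{2\operatorname{Im}z}{9d}.$$
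Thus, for an absolute constant $c_0>0$,
$$|W(z)|\le\exp\Big(-\frac{c_0k\operatorname{Im}z}{\Lambda b}\Big),\qquad|z|\le\Lambda b. \tag{7}$$

*Step 3: descent.* For $b/2\le s\le b$, (7) gives $|W(is)|\le e^{-c_0k/(2\Lambda)}$. If $k$ is large in terms of $\gamma$ alone, then $|G(is)|\le8k|W(is)|\le1/2$. Hence $|S/P|=|e^G-1|\le1$ at these points, and $b/2$ is good.

Starting from a large power of two, we conclude that $1$ is good. Now (6) and (7), with $b=1$ and $z=t+i\delta$, prove the lemma. ∎

### 3.3. The width of the envelope

**Lemma 3.5.** *Let $x,\rho,\gamma>0$. Put $q=\rho\sqrt\alpha$ and $U=[x-\rho x,x+\rho x]$.*

(i) *Always $\Delta(x)\le Ck\sqrt\alpha/(nx)$.*

(ii) *If $k\ge1$, $q\ge1$, and $U$ contains at least $(1+\gamma)k$ observations, then*
$$\Delta(x)\le C_\gamma\frac{k}{n\rho x}\big(q^{-1}+q^{7/4}k^{-2/3}\big).$$

(iii) *Fix $\gamma$, and let $k\to\infty$ and $q\to\infty$ with $q=O(k^{1/3})$. Then, uniformly over $f$ and $x$ with $F(U)\ge(1+2\gamma)k/n$,*
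$$\mathbf E\Delta(x)^2=o(1)\Big(\frac k{n\rho x}\Big)^2,\qquad \mathbf E\{\Delta(x)\hat f_\alpha(x)\}=o(1)\frac k{n\rho x}f_\alpha(x).$$

*Proof of Lemma 3.5.* Let $y$ be the sample, let $y'\in\mathcal Y$, and put $D_x(t)=D(xt)$. By (5),
$$\hat f_\alpha(x;y')-\hat f_\alpha(x)=\frac1{nx}\int D_x\phi_\alpha' .$$
Part (i) follows from Lemma 3.3 and (1).

For (ii), take $\delta=\rho k^{-8/9}$. By (1),
$$\|\phi_\alpha'(\cdot-s)-\phi_\alpha'\|_1\le C\sqrt\alpha\min(1,|s|\sqrt\alpha)\le C\sqrt\alpha\,(|s|\sqrt\alpha)^{3/4}.$$
Integration against $\Pi_\delta(s)$ gives $\|\phi_\alpha'-\phi_\alpha'*\Pi_\delta\|_1\le C\sqrt\alpha\,q^{3/4}k^{-2/3}$.

After an affine change of variable, Lemma 3.4 gives $|D_x*\Pi_\delta|\le C_\gamma k\exp(-c_\gamma k^{1/9})$ on $[1-\rho,1+\rho]$. Elsewhere $|D_x*\Pi_\delta|\le k$. Write
$$\int D_x\phi_\alpha'=\int D_x(\phi_\alpha'-\phi_\alpha'*\Pi_\delta)+\int(D_x*\Pi_\delta)\phi_\alpha' .$$
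Using the last bound of (1) outside $[1-\rho,1+\rho]$, we obtain
$$\Big|\int D_x\phi_\alpha'\Big|\le C_\gamma k\sqrt\alpha\,\big\{q^{3/4}k^{-2/3}+\exp(-c_\gamma k^{1/9})+q^{-2}\big\}.$$
The first term absorbs the second, and $\sqrt\alpha=q/\rho$. This proves (ii).

For (iii), let $\Omega$ be the event that at least $(1+\gamma)k$ of $X_2,\dots,X_n$ lie in $U$. It is independent of $X_1$, and $\mathbf P(\Omega^c)\le C_\gamma/k$ for large $n$ by Chebyshev's inequality. On $\Omega$, (ii) gives $\Delta(x)=o(1)k/(n\rho x)$, since $q^{7/4}k^{-2/3}=O(k^{-1/12})$. On $\Omega^c$, (i) gives $\Delta(x)\le Cqk/(n\rho x)$.

The first assertion follows because $q^2/k\to0$. By symmetry, $\mathbf E\{\Delta(x)\hat f_\alpha(x)\}=\mathbf E\{\Delta(x)x^{-1}\phi_\alpha(X_1/x)\}$. The second assertion now follows from the independence of $\Omega$ and $X_1$, since $q/k\to0$. ∎

## 4. Local properties: minimax MSE

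**Theorem 4.1.** *Fix $M,x>0$.*

(i) *Uniformly in $n\ge1$ and $0\le k<n$,*
$$\mathcal R_{n,k}(x)\asymp n^{-4/5}+(k/n)^{4/3}.$$

(ii) *If $k/n^{2/5}\to\infty$ and $k/n\to0$, then*
$$\mathcal R_{n,k}(x)\sim\frac{M^{2/3}}4\Big(\frac k{2n}\Big)^{4/3}.$$
*With $\alpha\sim n^{2/5}$, this risk is attained by the point $\tilde f(x)$ of $[\hat f^-_\alpha(x),\hat f^+_\alpha(x)]$ nearest to $\omega/2$, where $\omega=M^{1/3}\{k/(2n)\}^{2/3}$.*

*Remark 4.1.* The order in (i) is the one Liu and Gao [14] found for a sample in which a proportion $k/n$ is arbitrarily contaminated. Here no observation is contaminated.

*Proof of Theorem 4.1.* For $\tau>0$, define the parabolic spline
$$e_\tau(t)=\begin{cases}M(\tau^2-t^2/2),&|t|\le\tau,\\ M(2\tau-|t|)^2/2,&\tau\le|t|\le2\tau,\\0,&|t|\ge2\tau.\end{cases}$$
It is continuously differentiable, with $|e_\tau''|\le M$ almost everywhere, $e_\tau(0)=M\tau^2$ and $\int e_\tau=2M\tau^3$.

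*Lower bounds.* Let $0<\theta<\min(1,Mx^3/4)$, and define $\tau$ by $2M\tau^3=\theta$. Then $2\tau<x$. Let $u_1$ be a mollification of $e_\tau(\cdot-x)$, and let $u_2$ be a translate of $u_1$ to the right with $u_2(x)=0$. For large $\lambda$, both densities of Lemma 3.2 lie in $\mathcal H(M)$. Their values at $x$ are $u_1(x)$ and $0$.

For every real $z$, the average of $\{z-u_1(x)\}^2$ and $z^2$ is at least $u_1(x)^2/4$. Integrate this inequality against $\nu_\lambda$, let $\lambda\to\infty$, and let the mollification scale tend to zero. We obtain
$$\mathcal R_{n,k}(x)\ge\pi_{n,k}(\theta)\,\frac{M^{2/3}}4\Big(\frac\theta2\Big)^{4/3}.$$
By (4), the choice $\theta=ck/n$ gives the term $(k/n)^{4/3}$ in (i). The choice $\theta=\kappa k/n$, followed by $\kappa\uparrow1$, gives the lower bound in (ii).

The term $n^{-4/5}$ is the usual two-point bound for the full sample [15]. Take $f_0\in\mathcal H(M/2)\cap C_c^\infty(\mathbb R_+)$ with $f_0(x)>0$. Perturb it by $ch^2g((\cdot-x)/h)$, where $g\in C_c^\infty(-1,1)$, $\int g=0$, $g(0)=1$ and $h=cn^{-1/5}$. The chi-squared divergence per observation is $O(1/n)$, and the separation at $x$ has order $n^{-2/5}$.

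*Upper bound in (i).* Averaging Taylor's formula over $[x/2,3x/2]$ gives $f(x)\le1/x+Mx^2/24$. Hence (2) and (3) yield
$$\mathbf E\{\hat f_\alpha(x)-f(x)\}^2\le C(\alpha^{-2}+\sqrt\alpha/n). \tag{8}$$
By Lemma 3.5(i), replacing $\hat f_\alpha$ by $\hat f_\alpha^-$ adds at most $C\alpha k^2/n^2$ to this bound. Take $\alpha\asymp\min\{n^{2/5},(n/(k+1))^{2/3}\}$.

*Upper bound in (ii).* Put $\varepsilon=k/n$. By (8), the MSE of $\hat f_\alpha(x)$ is $o(\varepsilon^{4/3})$, uniformly over the class. Fix $\gamma>0$, define $\tau$ by $2M\tau^3=(1+2\gamma)\varepsilon$, and let $U=[x-2\tau,x+2\tau]$. For large $n$, $U\subset\mathbb R_+$.

Suppose first that $F(U)>(1+2\gamma)\varepsilon$. Apply Lemma 3.5(iii) with $\rho=2\tau/x$, for which $q\asymp(k/n^{2/5})^{1/3}$. It gives $\mathbf E\Delta(x)^2=o(\varepsilon^{4/3})$. Since $|\tilde f(x)-\hat f_\alpha(x)|\le\Delta(x)$, the MSE of $\tilde f(x)$ is $o(\varepsilon^{4/3})$.

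Suppose next that $F(U)\le2M\tau^3$. We claim that $f(x)\le M\tau^2$. Otherwise, put $g(t)=\{f(x+t)+f(x-t)\}/2$. Since $g'(0)=0$ and $g''\ge-M$, we have $g>e_\tau$ on $[0,\tau]$. On $[\tau,2\tau]$, the function $g-e_\tau$ is concave and nonnegative at both ends. Thus $F(U)>\int e_\tau=2M\tau^3$, a contradiction.

So $0\le f(x)\le(1+2\gamma)^{2/3}\omega$. As $\tilde f(x)$ lies between $\hat f_\alpha(x)$ and $\omega/2$,
$$|\tilde f(x)-f(x)|\le|\hat f_\alpha(x)-f(x)|+\{(1+2\gamma)^{2/3}-\tfrac12\}\omega .$$
The bounds in both cases are uniform in $f$. Let $n\to\infty$ and then $\gamma\downarrow0$. ∎

## 5. Global properties

### 5.1. Minimax MISE

Let $r\in\{1,2\}$ and $p=2r/(2r+1)$. Let $a_1=\pi$, and let $a_2=3.9266\ldots$ be the root of $\tan a=\tanh a$ in $(\pi,3\pi/2)$. Define
$$N_1=\frac3{(4\pi)^{2/3}}\approx0.555,\qquad N_2=\frac5{\{8(a_2-\tanh a_2)\}^{4/5}}\approx0.401 .$$

**Theorem 5.1.** *Fix $r\in\{1,2\}$ and $A,B>0$.*

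(i) *Uniformly in $n\ge1$ and $0\le k<n$,*
$$\mathcal R^{(r)}_{n,k}\asymp\Big(\frac{k+1}n\Big)^{p}.$$

(ii) *If $k\to\infty$ and $k/n\to0$, then*
$$\mathcal R^{(r)}_{n,k}\sim N_r\,A^pB^{1-p}\Big(\frac kn\Big)^p .$$
*This risk is attained by $\hat f^-_\alpha$ with $\alpha\sim n^{2/(2r+1)}$.*

*Remark 5.1.* The estimator in (ii) needs no knowledge of $A$ or $B$. Its parameter $\alpha$ has the order used in [1] for the full sample.

We need two analytic lemmas. Both use the standard interpolation inequality on a bounded interval $I$: for $0\le j<r$ and $\eta>0$,
$$|I|^{2j}\int_I(g^{(j)})^2\le\eta|I|^{2r}\int_I(g^{(r)})^2+\frac{C_\eta}{|I|}\Big(\int_I|g|\Big)^2. \tag{9}$$

The first lemma is Nash's inequality [16] for nonnegative functions. For $r=1$, the sharp constant is due to Sz.-Nagy [17]; see also Carlen and Loss [18], who reduce the problem to an eigenvalue computation. We give a proof of that kind for both values of $r$.

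**Lemma 5.1.** *Every nonnegative, compactly supported $g$ in the Sobolev space $H^r(\mathbb R)$ satisfies*
$$\|g\|_2^2\le N_r\|g\|_1^{2p}\|g^{(r)}\|_2^{2(1-p)} .$$
*The constant is best possible, even among nonnegative functions in $C_c^\infty(\mathbb R)$.*

*Proof of Lemma 5.1.* Put $\mathcal E(g,h)=\int(gh-g^{(r)}h^{(r)})$ and $\mathcal E(g)=\mathcal E(g,g)$. On an interval of half-length $b$, the second Dirichlet eigenvalue of $(-1)^r(d/dt)^{2r}$ is $(a_r/b)^{2r}$; these are the classical string and clamped beam problems. Hence $H_0^r$ of this interval contains a two-dimensional subspace on which $\mathcal E$ is positive definite if and only if $b>a_r$.

Let $g_*$ vanish outside $U_*=(-a_r,a_r)$, and on $U_*$ set
$$g_*(t)=1+\cos t\quad(r=1),\qquad g_*(t)=1-\frac{\cos t}{2\cos a_2}-\frac{\cosh t}{2\cosh a_2}\quad(r=2).$$
Then $g_*\in H_0^r(U_*)$. Its integral $\beta$ equals $2\pi$ for $r=1$ and $2(a_2-\tanh a_2)$ for $r=2$. Also $g_*\ge0$. Indeed, for $r=2$ we have $g_*'\le0$ on $[0,\pi]$, $g_*''\ge0$ on $[\pi,a_2]$, and $g_*(a_2)=g_*'(a_2)=0$.

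Integration by parts gives $\mathcal E(g_*,h)=\int h$ for $h\in H_0^r(U_*)$. In particular, $\mathcal E(g_*)=\beta>0$. It follows that $\mathcal E(h)\le0$ when $\int h=0$, since otherwise $\mathcal E$ would be positive definite on the span of $g_*$ and $h$. Writing $g=(\int g/\beta)g_*+h$, we get
$$\mathcal E(g)\le\beta^{-1}\Big(\int g\Big)^2 \tag{10}$$
for $g\in H_0^r(U_*)$.

We extend (10) to nonnegative $g\in H_0^r(I)$, for any bounded interval $I$. Let $\sigma$ be the supremum of $\mathcal E(g)$ over such $g$ with $\int g=1$. We may assume $\sigma>0$. By (9), compact embedding and weak lower semicontinuity, the supremum is attained at some $g$.

The restrictions $g_i$ of $g$ to the components of $\{g>0\}$ belong to $H_0^r(I)$. For $r=2$, this uses the fact that $g'=0$ wherever $g=0$. Since $\sigma=\sum\mathcal E(g_i)\le\sigma\sum(\int g_i)^2$, there is only one component $U$.

If $h\in C_c^\infty(U)$ and $\int h=0$, then $g\pm th$ are admissible for small $t$, so $\mathcal E(h)\le0$. By density, $\mathcal E$ is not positive definite on any two-dimensional subspace of $H_0^r(U)$. Hence $|U|\le2a_r$. After a translation, (10) applies to $g$ and gives $\sigma\le1/\beta$.

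Finally, apply (10) to $g(\cdot/s)$:
$$\|g\|_2^2\le s^{-2r}\|g^{(r)}\|_2^2+s\beta^{-1}\|g\|_1^2 .$$
Minimization over $s>0$ gives the constant $(2r+1)(2r\beta)^{-p}=N_r$. Equality holds for $g_*$, and mollifying $g_*$ proves the last assertion. ∎

The second lemma localizes this inequality by a quadratic partition of unity, as in the IMS localization formula [19].

**Lemma 5.2.** *Let $f\in\mathcal S_r(A,B)$, $\theta>0$ and $0<\ell\le1$. Put*
$$\mathcal L=\{x>0:F([xe^{-2\ell},xe^{2\ell}])\le\theta\}.$$
*For every $\eta>0$,*
$$\int_{\mathcal L}f^2\le N_re^{2\ell}(\theta A)^p\big\{(1+\eta)B+C_\eta\theta A\ell^{-2r-1}\big\}^{1-p}.$$

*Proof of Lemma 5.2.* Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ with $\int\chi^2=1$. Set
$$\chi_s(x)=\ell^{-1/2}\chi\big((\log x-s)/\ell\big),\qquad I_s=[e^{s-\ell},e^{s+\ell}],\qquad \Sigma=\{s:F(I_s)\le\theta\}.$$
Then $\int\chi_s(x)^2ds=1$ for each $x>0$. If $x\in\mathcal L$ and $\chi_s(x)\ne0$, then $s\in\Sigma$. Hence $\int_{\mathcal L}f^2\le\int_\Sigma\|f\chi_s\|_2^2\,ds$.

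Put $A_s=\int f\chi_s^2x^{-1}dx$ and $B_s=\int\{x^r(f\chi_s)^{(r)}\}^2dx$. For $s\in\Sigma$,
$$\|f\chi_s\|_1^2\le F(I_s)\int f\chi_s^2\le\theta e^{s+\ell}A_s,\qquad \|(f\chi_s)^{(r)}\|_2^2\le e^{-2r(s-\ell)}B_s .$$
Since $2r(1-p)=p$ and $\int A_s\,ds\le A$, Lemma 5.1 and Hölder's inequality give
$$\int_{\mathcal L}f^2\le N_re^{2\ell}(\theta A)^p\Big(\int_\Sigma B_s\,ds\Big)^{1-p}.$$

We have $|x^j\chi_s^{(j)}|\le C\ell^{-j-1/2}$ for $j\le r$. By Leibniz's rule,
$$B_s\le\Big(1+\frac\eta2\Big)\int(x^rf^{(r)})^2\chi_s^2+\frac{C_\eta}\ell\sum_{j<r}\ell^{-2(r-j)}\int_{I_s}(x^jf^{(j)})^2 .$$
On $I_s$ we have $x\asymp e^s$, and $|I_s|\asymp\ell e^s$. Thus (9) gives, for $s\in\Sigma$ and any $\eta'>0$,
$$\ell^{-2(r-j)}\int_{I_s}(x^jf^{(j)})^2\le\eta'\int_{I_s}(x^rf^{(r)})^2+C_{\eta'}\theta\ell^{-2r-1}\int_{I_s}\frac{f(x)}x\,dx .$$
Integrate over $s$, using $\int1_{I_s}(x)\,ds=2\ell$, and choose $\eta'$ small in terms of $\eta$. ∎

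*Proof of Theorem 5.1. Lower bounds.* Fix $\kappa\in(0,1)$ and an integer $J\ge2$. By Lemma 5.1, there are $L>0$ and a density $g\in C_c^\infty(0,L)$ with $\|g\|_2^2\ge\kappa N_rH^{1-p}$, where $H=\|g^{(r)}\|_2^2$. For $0<\theta<1$, put
$$b=\frac\theta{\kappa A},\qquad w=\Big(\frac{\theta AH}B\Big)^{1/(2r+1)},\qquad u_j(x)=\frac\theta{bw}\,g\Big(\frac{x-b}{bw}-(j-1)L\Big),\quad j\le J .$$
These functions have integral $\theta$ and disjoint supports in $I=[b,b(1+JLw)]$. Direct calculation gives
$$\int\frac{u_j}x\le\kappa A,\qquad\int(x^ru_j^{(r)})^2\le(1+JLw)^{2r}\kappa B,\qquad\|u_j\|_2^2\ge\kappa^2N_r(\theta A)^pB^{1-p}.$$

Choose $\theta_0\in(0,1)$, independent of $n$ and $k$, so that $(1+JLw)^{2r}\kappa<1$ for $\theta\le\theta_0$. The component $v_\lambda$ contributes $O(1/\lambda)$ to each of the two constraints. Thus, for $\theta\le\theta_0$ and large $\lambda$, the densities $f_{j,\lambda}$ of Lemma 3.2 lie in $\mathcal S_r(A,B)$ and equal $u_j$ on $I$.

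The $u_j$ are orthogonal with equal norms, so every function $z$ satisfies
$$\frac1J\sum_j\int_I(z-u_j)^2\ge\Big(1-\frac1J\Big)\|u_1\|_2^2 .$$
Integrating against $\nu_\lambda$ and letting $\lambda\to\infty$, we find
$$\mathcal R_{n,k}^{(r)}\ge\pi_{n,k}(\theta)\Big(1-\frac1J\Big)\kappa^2N_r(\theta A)^pB^{1-p},\qquad\theta\le\theta_0 .$$
For (i), take $\kappa=1/2$, $J=2$ and $\theta=\min\{\theta_0,(k+1)/(2n)\}$, and use (4). For (ii), take $\theta=\kappa k/n$ and use (4). Then let $\kappa\uparrow1$ and $J\to\infty$.

*Upper bound in (i).* As a function of $x$, $x^rf^{(r)}(xs)$ has $L_2$-norm at most $s^{-r-1/2}\sqrt B$. By (3) and Minkowski's inequality,
$$\|f_\alpha-f\|_2\le\sqrt B\,\mathbf E\{|\xi-1|^r(1+\xi^{-r-1/2})\}\le C\alpha^{-r/2}.$$
Together with (2), this gives
$$\mathbf E\|\hat f_\alpha-f\|_2^2\le C(\alpha^{-r}+\sqrt\alpha/n). \tag{11}$$
The difference $\hat f_\alpha-\hat f^-_\alpha$ is nonnegative and at most $\min(\Delta,\hat f_\alpha)$. Hence
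$$(\hat f_\alpha-\hat f^-_\alpha)^2\le\Delta\hat f_\alpha. \tag{12}$$
Lemma 3.5(i) and (2) now give $\mathbf E\|\hat f_\alpha-\hat f^-_\alpha\|_2^2\le CAk\sqrt\alpha/n$. Take $\alpha\asymp\{n/(k+1)\}^{2/(2r+1)}$.

*Upper bound in (ii).* Fix $\gamma,\eta,T>0$. Put
$$\varepsilon=k/n,\qquad\theta=(1+2\gamma)\varepsilon,\qquad\ell=T\varepsilon^{1/(2r+1)},\qquad\rho=3\ell,$$
and let $\mathcal L$ be as in Lemma 5.2. Since $0\le\hat f^-_\alpha\le\hat f_\alpha$,
$$|\hat f^-_\alpha-f|\le f1_{\mathcal L}+(\hat f_\alpha-\hat f^-_\alpha)1_{\mathcal L^c}+|\hat f_\alpha-f|. \tag{13}$$
By (11), the expected squared $L_2$-norm of the last term is $O(n^{-p})=o(\varepsilon^p)$.

For large $n$, every $x\notin\mathcal L$ satisfies $F([x-\rho x,x+\rho x])>\theta$. Also $q=\rho\sqrt\alpha\sim3Tk^{1/(2r+1)}$, so Lemma 3.5(iii) applies. With (12) and (2), it gives
$$\mathbf E\int_{\mathcal L^c}(\hat f_\alpha-\hat f^-_\alpha)^2\le o(1)\frac\varepsilon\rho\int\frac{f_\alpha(x)}x\,dx=o(\varepsilon^p).$$

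These estimates are uniform over the class. Applying Lemma 5.2 to the first term of (13), we obtain
$$\limsup_n\ \varepsilon^{-p}\sup_f\mathbf E\|\hat f^-_\alpha-f\|_2^2\le N_r\{(1+2\gamma)A\}^p\big\{(1+\eta)B+C_\eta(1+2\gamma)AT^{-2r-1}\big\}^{1-p}.$$
Let $T\to\infty$, and then let $\eta,\gamma\downarrow0$. ∎

### 5.2. $L_1$-consistency

In this subsection $m=m(n)$, and population moments need not exist.

**Theorem 5.2.** (i) *Suppose that $\liminf m/n>0$, $\alpha\to\infty$ and $\alpha=O(n^{2/3})$. Then $\mathbf E\|\hat f^-_\alpha-f\|_1\to0$ for every density $f$ on $\mathbb R_+$.*

(ii) *Suppose that $\liminf m/n=0$. Then there are two bounded $C^\infty$ densities $f_1,f_2$, with $\int f_j(x)x^{-1}dx<\infty$, such that every sequence of moment estimators satisfies*
$$\limsup_n\ \max_{j=1,2}\mathbf E_{f_j}\|\hat f-f_j\|_1\ge\tfrac12 .$$

*Proof of (i).* Discarding moments can only increase $\Delta$. To bound $\Delta$, we may therefore assume that $k=\lfloor\kappa n\rfloor$ for a fixed $\kappa\in(0,1)$. Choose $\gamma,R>0$ with $F([0,R])>(1+2\gamma)\kappa$. For fixed $x$, Lemma 3.5(iii) with $\rho=1+R/x$ shows that $\Delta(x)\to0$ in probability.

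By (1), $\operatorname{Var}\hat f_\alpha(x)\le C\alpha/(nx^2)\to0$. Also $\|f_\alpha-f\|_1\le\mathbf E\|f(\xi\,\cdot)-f\|_1\to0$. Indeed, dilation is continuous in $L_1$, and the variable under the expectation is at most $1+1/\xi$, which is uniformly integrable. Now
$$(f-\hat f^-_\alpha)_+\le|f-f_\alpha|+\min\{f,\ |\hat f_\alpha-f_\alpha|+\Delta\},$$
so dominated convergence gives $\mathbf E\int(f-\hat f^-_\alpha)_+\to0$. Finally, $\int\hat f^-_\alpha\le\int\hat f_\alpha=\alpha/(\alpha-1)$, and therefore
$$\|\hat f^-_\alpha-f\|_1\le2\int(f-\hat f^-_\alpha)_++\frac1{\alpha-1}.\qquad∎$$

*Proof of (ii).* Choose increasing sample sizes $n_l\ge4^l$ with $m(n_l)\le2^{-l-2}n_l$. Put $\lambda_0=1$. Recursively, choose $\lambda_l\ge4\lambda_{l-1}$ so large that Lemma 3.1 holds with $n=n_l$, $m=m(n_l)$, $R=2\lambda_{l-1}$ and $\eta=1/l$.

Let $u_1,u_2\in C_c^\infty(0,1)$ be nonnegative, with disjoint supports and integrals $1/2$. Define
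$$f_j=u_j+\sum_{l\ge1}2^{-l-1}v_{\lambda_l}.$$
These densities have the stated regularity, and $\|f_1-f_2\|_1=1$.

At sample size $n_l$, condition on the component labels and on the observations from components beyond the $l$th. These variables have the same law under $f_1$ and $f_2$. With probability tending to one, at least $m(n_l)$ observations come from $v_{\lambda_l}$. On that event, Lemma 3.1 puts the two conditional laws of $\hat\mu$ within $2/l$ in total variation. Hence the unconditional laws merge. By the triangle inequality, the sum of the two risks is at least $1-o(1)$ along $(n_l)$. ∎

## 6. Comparison with the full-sample MDE

Table 1 lists the conditions under which the conclusions of [1] can be recovered from moments. The case $k=0$ of Theorems 4.1 and 5.1 also shows that no use of the full sample improves the first three rates over these classes.

**Table 1.** Conditions for retaining full-sample performance with $n-k$ moments.

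| Property | Class of densities | Attainable if and only if |
|---|---|---|
| MSE of order $n^{-4/5}$ at a fixed point | $\mathcal H(M)$, uniformly | $k=O(n^{2/5})$ |
| MISE of order $n^{-4/5}$ | $\mathcal S_2(A,B)$, uniformly | $k=O(1)$ |
| MISE of order $n^{-2/3}$ | $\mathcal S_1(A,B)$, uniformly | $k=O(1)$ |
| $L_1$-consistency | every density | $\limsup k/n<1$ |

The constants can also be compared. When the two integrals defining $\mathcal S_2$ equal $A$ and $B$, the optimal asymptotic MISE given in [1] is
$$\tfrac54(2\sqrt\pi)^{-4/5}A^{4/5}B^{1/5}n^{-4/5}\approx0.454\,A^{4/5}B^{1/5}n^{-4/5}.$$
By Theorem 5.1, for $1\ll k\ll n$ the minimax MISE from $n-k$ moments equals this expression with $n$ replaced by about $1.17\,n/k$.

Theorems 4.1 and 5.1 are worst-case statements. Their lower bounds place most of the mass very far to the right, as the classes permit. They do not assert that a fixed light-tailed density requires nearly $n$ moments. Outside the ranges in parts (ii) of those theorems, we have determined the order of the risk but not its constant. We have not treated the $L_1$ rate of [1]. The envelope estimators assume exact moments, and we make no claim about their computational cost or numerical stability.

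## References

[1] R.M. Mnatsakanov and F.H. Ruymgaart, *Moment density estimation for positive random variables*, Statistics 46 (2012), pp. 215–230.

[2] R. Mnatsakanov and K. Sarkisian, *Varying kernel density estimation on $\mathbb R_+$*, Statist. Probab. Lett. 82 (2012), pp. 1337–1345.

[3] D. Belomestny and A. Goldenshluger, *Nonparametric density estimation from observations with multiplicative measurement errors*, arXiv:1709.00629.

[4] S. Brenner Miguel, F. Comte, and J. Johannes, *Spectral cut-off regularisation for density estimation under multiplicative measurement errors*, arXiv:2009.10547.

[5] F. Ouimet, *Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target*, arXiv:2602.10103.

[6] T.M. Pham Ngoc, *A statistical minimax approach to the Hausdorff moment problem*, Inverse Probl. 24 (2008), 045018.

[7] W. Kong and G. Valiant, *Spectrum estimation from samples*, Ann. Statist. 45 (2017), pp. 2218–2247.

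[8] Do Ngoc Tuan and Dao Quang Hiep, *Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures*, arXiv:2611.36890.

[9] G. Wu and A. Lindquist, *A non-classical parameterization for density estimation using sample moments*, arXiv:2201.04786.

[10] N. Anari, S. Oveis Gharan, A. Saberi, and N. Srivastava, *Approximating the largest root and applications to interlacing families*, arXiv:1704.03892.

[11] A. Barvinok, *Approximating real-rooted and stable polynomials, with combinatorial applications*, arXiv:1806.07404.

[12] S. Karlin and W.J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

[13] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[14] H. Liu and C. Gao, *Density estimation with contaminated data: Minimax rates and theory of adaptation*, arXiv:1712.07801.

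[15] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[16] J. Nash, *Continuity of solutions of parabolic and elliptic equations*, Amer. J. Math. 80 (1958), pp. 931–954.

[17] B. Sz.-Nagy, *Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung*, Acta Sci. Math. (Szeged) 10 (1941), pp. 64–74.

[18] E.A. Carlen and M. Loss, *Sharp constant in Nash's inequality*, Internat. Math. Res. Notices 1993, no. 7, pp. 213–215.

[19] H.L. Cycon, R.G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*, Springer, Berlin, 1987.
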